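\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\DLP}{\mathrm{DLP}^{\forall}}
\newcommand{\NLP}{\mathrm{NLP}^{\forall}}
\newcommand{\ESO}{\mathrm{ESO}}
\newcommand{\WESO}{\mathrm{ESO}^{\mathrm{wf}}}
\newcommand{\WF}{\mathrm{WF}}
\newcommand{\SM}{\mathrm{SM}}
\newcommand{\Ins}{\mathrm{Ins}}
\newcommand{\cf}{\mathrm{cf}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}

\title{Eliminating Disjunction from Logic Programs with Universal Bodies:\\
Lower Bounds, and Independence at $\aleph_\omega$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang and Zhang proved that a single translation turns disjunctive logic programs into normal ones over all infinite structures. This paper studies how much of their theorem remains when rule bodies may contain universal quantifiers. Disjunction can still be eliminated over countably infinite structures. It cannot be eliminated at any size of uncountable cofinality. No translation is correct at two different infinite sizes, and only countably many infinite sizes admit a translation at all. At the first size left open by these bounds, $\aleph_\omega$, the existence of a translation is shown to be independent of ZFC, both under the generalized continuum hypothesis and under $2^{\aleph_0}=\aleph_{\omega+1}$.
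\end{abstract}

\section{Introduction}

Under the stable model semantics, the power of disjunction depends on the domain. Over finite structures, disjunctive logic programs can be rewritten as normal ones only if $\mathrm{NP}=\mathrm{coNP}$. Over infinite structures, Zhang and Zhang~\cite{ZZ13} gave an unconditional translation, which works uniformly for all infinite cardinalities. It codes finite clauses by domain elements, and it relies on the fact that each ground rule has finitely many premises.

The most direct way to go beyond that language is to allow universal quantifiers in rule bodies. Such rules are covered by the general stable model semantics~\cite{FLL11}. They are also the logical form of conditional literals~\cite{HL22} and of many inductive definitions~\cite{DT08}. Over finite structures they add no expressive power, but over an infinite domain a ground rule may now have infinitely many premises. We ask whether disjunction can still be eliminated when both the source and the target program may use these rules. The answer turns out to depend on the cardinality of the domain.

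We obtain three groups of results for the extended programs. Firstly, disjunction can be eliminated over countably infinite structures. Secondly, we prove two lower bounds in ZFC. One fixed disjunctive program has no normal equivalent at any size of uncountable cofinality. For another fixed program, each normal program is correct at no more than one infinite size. We also characterize the sizes that admit a translation among the strong limit cardinals, and among all infinite cardinals if $V=L$. Thirdly, we show that ZFC, if consistent, does not decide the case of $\aleph_\omega$. In $L$, a translation exists at $\aleph_0$, fails to exist at $\aleph_1,\aleph_2,\dots$, and exists again at $\aleph_\omega$. After one Cohen real is added, only $\aleph_0$ remains. Our main construction gives a model in which a translation exists at $\aleph_\omega$ although $\aleph_\omega$ lies below the continuum, so that the domain is too small even to code the subsets of a countable set.

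\section{Preliminaries}

We work in ZFC and use the standard facts on forcing and on the constructible universe $L$ from~\cite{Jech03}. GCH is the generalized continuum hypothesis. A {\em $\Sigma_1$ formula} is a formula of set theory in which existential quantifiers are followed by a bounded formula.

Vocabularies are finite. The domain of a structure $\A$ is $A$, and its {\em size} is $|A|$. The classes $\ESO$, $\Pi^1_1$ and $\Sigma^1_2$ consist of the sentences $\exists\tau\varphi$, $\forall\sigma\varphi$ and $\exists\tau\forall\sigma\varphi$ respectively, where $\varphi$ is first-order and $\tau,\sigma$ are finite sets of predicates and functions. For classes $\Phi,\Psi$ of sentences, $\Phi\leq\Psi$ means that each sentence of $\Phi$ has an equivalent in $\Psi$, and $\Phi\simeq\Psi$ means that this holds in both directions. A subscript $\mathsf{INF}$ restricts the equivalence to infinite structures. A subscript $\kappa$, always an infinite cardinal, restricts it to structures of size $\kappa$.

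\subsection{Logic Programs}

A {\em program} is a finite set of rules
\[
\beta\rightarrow\alpha_1\vee\cdots\vee\alpha_n ,
\]
where $n\geq0$, each $\alpha_i$ is an atom without equality, and the body $\beta$ is empty or is built from literals by $\wedge,\vee,\exists,\forall$. Free variables are read universally. The program is {\em normal} if $n\leq1$ in every rule. In the programs of~\cite{ZZ13}, all bodies are conjunctions of literals.

A predicate is {\em intensional} if it occurs in a head. Let $\Ins(\A)$ be the set of intensional ground atoms true in $\A$. A set $J\subseteq\Ins(\A)$ is {\em closed} if all rules hold when unnegated intensional atoms are evaluated in $J$ and all other literals in $\A$. We call $\A$ a {\em stable model} of the program $\Pi$ if $\Ins(\A)$ is closed and no proper subset of it is closed. This is the condition expressed by the sentence $\SM(\Pi)$ of~\cite{FLL11}.

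Let $\DLP$ be the class of sentences $\exists\tau\SM(\Pi)$, where $\Pi$ is a program and $\tau$ is a set of auxiliary predicates and functions of any arities. Let $\NLP$ be the subclass in which $\Pi$ is normal. We say that {\em disjunction is eliminable at $\kappa$} if $\DLP\simeq_\kappa\NLP$.

\subsection{Programs and Classical Logic}

The first lemma is an instance of the saturation technique~\cite{EG95,EGM97}.

\begin{lem}\label{lem:dlp}
$\DLP\simeq\Sigma^1_2$.
\end{lem}

\begin{proof}
Stability is a $\Pi^1_1$ condition, which gives ``$\leq$''. For ``$\geq$'', take $\exists\tau\forall\sigma\varphi$. We may assume that $\sigma$ consists of predicates and that $\varphi$ is in negation normal form. For each $X\in\sigma$ take a new predicate $X^c$, and obtain $\varphi^c$ by replacing each $\neg X(\bar t)$ with $X^c(\bar t)$. Let $\Pi$ consist of the following rules, for all $X\in\sigma$:
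\[
X(\bar u)\vee X^c(\bar u),\qquad \varphi^c\rightarrow\mathit{sat},\qquad
\mathit{sat}\rightarrow X(\bar u),\qquad \mathit{sat}\rightarrow X^c(\bar u),\qquad
\neg\mathit{sat}\rightarrow\bot .
\]
Every model of these rules makes all intensional atoms true. A closed proper subset omits $\mathit{sat}$ and so falsifies $\varphi^c$. In such a subset $X^c$ contains the complement of $X$, so its interpretation of $\sigma$ falsifies $\varphi$. Conversely, an interpretation of $\sigma$ that falsifies $\varphi$, together with the complements, forms a closed proper subset. Hence quantifying $\tau$ and the intensional predicates in $\SM(\Pi)$ gives the required sentence.
\end{proof}

Let $\WF(\prec)$ say that the binary relation $\prec$ is well-founded. Let $\WESO$ be the class of sentences
\[
\exists\tau\,(\varphi\wedge\WF(\prec_1)\wedge\cdots\wedge\WF(\prec_k))
\]
with $\varphi$ first-order and ${\prec_1},\dots,{\prec_k}\in\tau$. This class is closed under $\wedge$, $\vee$ and existential second-order quantification. The next proof is a transfinite form of ordered completion~\cite{ALZZ12}.

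\begin{lem}\label{lem:nlp}
$\WESO\leq\NLP$. Conversely, over infinite structures, each sentence of $\NLP$ is equivalent to one of the form
\begin{equation}\label{eq:nf}
\exists\tau\,(\forall\bar x\,\vartheta\wedge\WF(\prec)),
\end{equation}
where ${\prec}\in\tau$ and $\vartheta$ is quantifier-free.
\end{lem}

\begin{proof}
A first-order sentence $\varphi$ is enforced by the rule with empty head whose body is the negation normal form of $\neg\varphi$. Each condition $\WF(\prec)$ is enforced, with a new predicate $W$, by
\[
\forall y\,(\neg\, y\prec x\vee W(y))\rightarrow W(x),\qquad \neg W(x)\rightarrow\bot ,
\]
since the least set closed under the first rule is the well-founded part of $\prec$.

For the converse, let $\Pi$ be normal. A model $\A$ of its rules is stable iff $\Ins(\A)$ is the least fixed point of the monotone operator defined by the rules with nonempty heads. Take a function $f_P$ for each intensional predicate $P$. Write a first-order sentence saying that the rules hold, and that each true atom $P(\bar a)$ is the head of a rule instance whose body stays true when every unnegated intensional atom $Q(\bar t)$ is replaced with
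\[
Q(\bar t)\wedge f_Q(\bar t)\prec f_P(\bar a).
\]
If this sentence holds and $\prec$ is well-founded, induction on $\prec$ puts each true atom in every closed set, so $\A$ is stable. If $\A$ is stable and infinite, the fixed point iteration has at most $|A|$ stages. We represent them by elements of $A$, order these by $\prec$, and let $f_P(\bar a)$ be the stage of $P(\bar a)$. Skolemization then gives~(\ref{eq:nf}).
\end{proof}

By these two lemmas, {\em disjunction is eliminable at $\kappa$ iff $\Pi^1_1\leq_\kappa\WESO$}. We use this criterion throughout. To write sentences of $\WESO$, we use a well-known link with set theory (cf.~\cite{Bar72,Vaa85}).

\begin{lem}\label{lem:sigma}
Let $\upsilon$ be a vocabulary and $\theta(x)$ a $\Sigma_1$ formula without parameters. There is a sentence of $\WESO$ that holds in an infinite $\upsilon$-structure $\A$ iff $\A$ is isomorphic to a structure $\A'$ whose domain is an ordinal and for which $\theta(\A')$ holds.
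\end{lem}

\begin{proof}
By reflection, the L\"owenheim--Skolem theorem and the Mostowski collapse, $\theta(\A')$ holds iff it holds in some transitive set of size $|A|$ that contains $\A'$. The sentence guesses a well-founded extensional relation $\varepsilon$ on $A$, an element $a$ and a unary function $i$. It says that, in $(A,\varepsilon)$, the element $a$ is a $\upsilon$-structure on an ordinal and satisfies $\theta$, and that $i$ is an isomorphism from $\A$ onto the structure described by $a$. Apart from $\WF(\varepsilon)$, all of this is first-order.
\end{proof}

\section{Countable Structures}

In this section we eliminate disjunction at $\aleph_0$. The idea is to search for a counterexample to minimality through bounded approximations, and to let the normal program check that the search is well-founded. We present it for all cardinals of cofinality $\omega$, since it will be needed again.

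A {\em catalogue} is a structure $(A,<,K)$ such that $<$ is a well-order of type $|A|$ and every bounded subset of $A$ is a {\em row} of $K$, that is, a set of the form $\{x:K(x,a)\}$. Being a catalogue is a $\Pi^1_1$ property. The following lemma is a version of the tree normal forms of Kleene~\cite{Kle55} and of Chang and Moschovakis~\cite{CM70}.

\begin{lem}\label{lem:tree}
For every $\Pi^1_1$ sentence $\chi$ there is a $\Sigma_1$ formula $\theta_\chi$ with the following property. If $\cf(\kappa)=\omega$, $(\kappa,<,K)$ is a catalogue and $\A$ has domain $\kappa$, then $\A\models\chi$ iff $\theta_\chi(\A,K)$.
\end{lem}

\begin{proof}
Replace functions with their graphs, and write $\neg\chi$ as $\exists\bar R\,\forall\bar x\exists\bar y\,\vartheta$, where $\vartheta$ is quantifier-free and relational. Let $k$ be the length of $\bar x$, and let $\kappa_0<\kappa_1<\cdots$ be ordinals cofinal in $\kappa$. A {\em node of level $n$} consists of $n$, relations $\bar R$ on $\kappa_n$, and a function $\ell:\kappa_n^k\to\omega$ such that, whenever $\ell(\bar a)\leq n$, some $\bar b$ in $\kappa_n$ satisfies $\vartheta(\bar a,\bar b)$. Its {\em children} are the nodes of level $n+1$ that restrict to it.

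The union of an infinite path of nodes witnesses $\neg\chi$. Conversely, suppose $\bar R$ witnesses $\neg\chi$, and let $\ell(\bar a)$ be the least $n$ for which a suitable $\bar b$ exists in $\kappa_n$. The restrictions of $(\bar R,\ell)$ then form an infinite path. So $\A\models\chi$ iff some ordinal-valued function on the nodes decreases from each node to its children.

A node is given by finitely many bounded relations on $\kappa$. G\"odel's pairing function codes each of them by a bounded subset of $\kappa$, hence by a row of $K$. Thus the set of all nodes and the child relation are obtained from $\A$, $K$ and $(\kappa_n)_{n<\omega}$ by primitive recursive set operations. Let $\theta_\chi$ assert that a cofinal sequence and a decreasing function exist.
\end{proof}

We say that a sentence {\em generates catalogues at $\kappa$} if it has a model of size $\kappa$ and all its models of size $\kappa$ are catalogues.

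\begin{lem}\label{lem:gen}
If $\cf(\kappa)=\omega$ and some sentence of $\NLP$ generates catalogues at $\kappa$, then disjunction is eliminable at $\kappa$.
\end{lem}

\begin{proof}
Let $\psi$ be such a sentence, and let $\chi$ be $\Pi^1_1$. By Lemma~\ref{lem:tree}, a structure $\A$ of size $\kappa$ satisfies $\chi$ iff there are $<$ and $K$ such that $(A,<,K)\models\psi$ and $(\A,<,K)$ is isomorphic to a structure $(\A',\in,K')$ on an ordinal with $\theta_\chi(\A',K')$. By Lemmas~\ref{lem:nlp} and~\ref{lem:sigma}, this condition is expressible in $\WESO$.
\end{proof}

\begin{thm}\label{thm:ctble}
$\DLP\simeq_{\aleph_0}\NLP$.
\end{thm}

\begin{proof}
Let $K(x,a)$ say that bit $x$ of the number $a$ is $1$. Then $(\omega,<,K)$ is a catalogue with a parameter-free $\Sigma_1$ definition. Apply Lemmas~\ref{lem:sigma}, \ref{lem:nlp} and~\ref{lem:gen}.
\end{proof}

As in~\cite{ZZ13}, translations for finite and for infinite domains can be combined.

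\begin{cor}\label{cor:np}
Over the class of structures that are finite or countably infinite, $\DLP$ and $\NLP$ have the same expressive power iff $\mathrm{NP}=\mathrm{coNP}$.
\end{cor}

\begin{proof}
Over finite structures, stability for a fixed normal program can be checked in polynomial time. So by Lemmas~\ref{lem:dlp} and~\ref{lem:nlp} and~\cite{Fag74,Sto77}, $\NLP$ captures $\mathrm{NP}$ and $\DLP$ captures $\Sigma^p_2$. These are equal iff $\mathrm{NP}=\mathrm{coNP}$. To combine this with Theorem~\ref{thm:ctble}, it suffices to express both finiteness and infinity in $\WESO$. A domain is finite iff it has a linear order that is well-founded in both directions, and infinite iff it has a linear order without a last element.
\end{proof}

\section{Uncountable Structures}

We now prove the two lower bounds. The first rests on a classical observation: in uncountable cofinality, well-foundedness can be checked on bounded sets.

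\begin{thm}\label{thm:cof}
There is a sentence of $\DLP$ that, for every $\kappa$ with $\cf(\kappa)>\omega$, has no equivalent in $\NLP$ over structures of size $\kappa$.
\end{thm}

\begin{proof}
Consider the structures $(\kappa,<,n)$, where $n<\omega$ interprets a constant $c$. Let $\chi_0,\chi_1,\dots$ effectively list the $\ESO$ sentences of this vocabulary that quantify only predicates. There is an $\ESO$ sentence $\mu$ such that, for all $\kappa$ and $n$,
\begin{equation}\label{eq:univ}
(\kappa,<,n)\models\mu\quad\text{iff}\quad(\kappa,<,n)\models\chi_n .
\end{equation}
Indeed, the initial segment $\omega$ is first-order definable. The sentence $\mu$ guesses addition and multiplication on $\omega$, which are fixed by their recursion equations. It guesses a coding of finite sequences by elements, which includes the empty sequence and is closed under appending an element. It also guesses a satisfaction relation between G\"odel numbers of first-order formulae and codes of assignments. It says that this relation obeys Tarski's clauses, interprets $=$, $<$ and $c$ correctly, makes every other atom depend only on its predicate and the values of its arguments, and holds of the first-order part of $\chi_c$.

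By Lemma~\ref{lem:dlp}, $\neg\mu$ is expressible in $\DLP$. Suppose that $\cf(\kappa)>\omega$ and that $\neg\mu$ is equivalent at size $\kappa$ to a sentence of the form~(\ref{eq:nf}). On $(\kappa,<)$, the condition $\WF(\prec)$ is equivalent to
\[
\exists r\,\forall zxy\,\bigl(x<z\wedge y<z\wedge x\prec y\rightarrow r(z,x)<r(z,y)\bigr).
\]
For one direction, the ranks of a well-founded relation on a set of size less than $\kappa$ are less than $\kappa$. For the other, every infinite descending sequence is bounded in $\kappa$. Hence $\neg\mu$ agrees with some $\chi_m$ on all structures $(\kappa,<,n)$. For $n=m$ this contradicts~(\ref{eq:univ}).
\end{proof}

For the second bound, let $\iota$ be the $\Pi^1_1$ sentence saying that $<$ is a well-order and that the domain has no injection into a proper initial segment. Its only model of size $\kappa$, up to isomorphism, is $(\kappa,<)$.

\begin{lem}\label{lem:max}
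If $\psi\in\NLP$ is equivalent to $\iota$ over structures of size $\kappa$, then $\kappa$ is the largest ordinal $\delta$ with $(\delta,<)\models\psi$.
\end{lem}

\begin{proof}
Clearly $(\kappa,<)\models\psi$. Suppose $(\delta,<)\models\psi$ with $\delta>\kappa$. Put $\psi$ in the form~(\ref{eq:nf}) and take an expansion of $(\delta,<)$ that witnesses it. The substructure generated by the ordinals $\leq\kappa$ has size $\kappa$. It still satisfies $\forall\bar x\,\vartheta$ and $\WF(\prec)$, so it is a model of $\psi$. Its order type exceeds $\kappa$, so it is not a model of $\iota$, a contradiction.
\end{proof}

\begin{thm}\label{thm:two}
There is a sentence of $\DLP$ to which no sentence of $\NLP$ is equivalent at two different infinite sizes. Consequently, disjunction is eliminable at only countably many cardinals.
\end{thm}

\begin{proof}
Take $\iota$. By Lemma~\ref{lem:max}, a sentence of $\NLP$ that is equivalent to $\iota$ at size $\kappa$ determines $\kappa$. There are only countably many such sentences.
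\end{proof}

\begin{rem}
In particular, $\DLP\not\leq_{\mathsf{INF}}\NLP$. So over arbitrary structures the two classes are separated without any assumption from complexity theory, in contrast with Corollary~\ref{cor:np} and with Corollary~2 of~\cite{ZZ13}.
\end{rem}

At strong limit cardinals, the method of the previous section succeeds whenever any method does.

\begin{thm}\label{thm:char}
\begin{enumerate}
\item Let $\kappa$ be a strong limit cardinal. Disjunction is eliminable at $\kappa$ iff $\cf(\kappa)=\omega$ and some sentence of $\NLP$ generates catalogues at $\kappa$.
\item Assume $V=L$. Disjunction is eliminable at $\kappa$ iff $\cf(\kappa)=\omega$ and $\kappa$ is the largest ordinal satisfying some $\Sigma_1$ formula without parameters.
\end{enumerate}
\end{thm}

\begin{proof}
1. ``$\Longleftarrow$'' is Lemma~\ref{lem:gen}. For ``$\Longrightarrow$'', Theorem~\ref{thm:cof} gives $\cf(\kappa)=\omega$. A strong limit $\kappa$ has only $\kappa$ bounded subsets, so a catalogue of size $\kappa$ exists. A normal equivalent of the $\Pi^1_1$ definition of catalogues therefore generates catalogues at $\kappa$.

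2. ``$\Longrightarrow$'' follows from Theorem~\ref{thm:cof} and Lemma~\ref{lem:max}, since ``$(\delta,<)\models\psi$'' is $\Sigma_1$ when $\psi$ has the form~(\ref{eq:nf}). For ``$\Longleftarrow$'', let $\kappa$ be the largest ordinal satisfying the $\Sigma_1$ formula $\nu$. Consider the structures $(\delta,<,K)$ such that $\nu(\delta)$ holds and
\begin{equation}\label{eq:cat}
K=\{(x,a)\in\delta\times\delta: x\in s(a)\}\quad\text{for some surjection }s:\delta\to L_\delta .
\end{equation}
They form a $\Sigma_1$ class. Its members of size $\kappa$ are those with $\delta=\kappa$. Such members exist because $|L_\kappa|=\kappa$, and they are catalogues because all bounded subsets of $\kappa$ lie in $L_\kappa$. Now apply Lemmas~\ref{lem:sigma}, \ref{lem:nlp} and~\ref{lem:gen}.
\end{proof}

For $1\leq k<\omega$, let $\nu_k(\delta)$ be a $\Sigma_1$ formula saying that $\delta$ is a limit ordinal and that the infinite cardinals of $L_\delta$ form a cofinal subset of $\delta$ of order type $\omega\cdot k$. In any model with the same cardinals as $L$, the ordinal $\aleph_{\omega\cdot k}$ satisfies $\nu_k$. No larger $\delta$ does, since each $\aleph_\alpha$ with $\alpha\leq\omega\cdot k$ is then a cardinal of $L_\delta$. This shows that ``countably many'' in Theorem~\ref{thm:two} cannot be improved to ``finitely many'':

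\begin{cor}\label{cor:L}
If $V=L$, then disjunction is eliminable at $\aleph_{\omega\cdot k}$ for every $1\leq k<\omega$.
\end{cor}

\section{Structures of Size $\aleph_\omega$}

Theorems~\ref{thm:ctble} and~\ref{thm:cof} settle all infinite sizes below $\aleph_\omega$. In this section we show that the next case is independent. We first give two models without a translation.

\begin{prop}\label{prop:one}
If $c$ is a Cohen real over $L$, then in $L[c]$ disjunction is eliminable only at $\aleph_0$.
\end{prop}

\begin{proof}
Suppose it is eliminable at an uncountable $\kappa$. Then $\cf(\kappa)=\omega$, and $\kappa$ is a strong limit because $L[c]$ satisfies GCH. By Theorem~\ref{thm:char}, some $\psi$ of the form~(\ref{eq:nf}) generates catalogues at $\kappa$. Split $c$ into two mutually generic Cohen reals $c_0$ and $c_1$. By the homogeneity of Cohen forcing, $\psi$ also has a model of size $\kappa$ in $L[c_0]$. Cardinals are preserved and well-foundedness is absolute, so in $L[c]$ this is still a model of $\psi$ of size $\kappa$, hence a catalogue. The copy of $c_1$ on its first $\omega$ elements is then a row. This gives $c_1\in L[c_0]$, a contradiction.
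\end{proof}

From now on, let $\kappa=\aleph_\omega$. A {\em place} of a vocabulary is a symbol together with a tuple of arguments from $\kappa$. A structure with domain $\kappa$ gives each place a {\em value}, which is a truth value or an element of $\kappa$.

The last proof is of no use when $2^{\aleph_0}>\kappa$, as no catalogue of size $\kappa$ exists. Instead, we use the fact that a witness for~(\ref{eq:nf}) depends on only $\kappa$ many antichains.

\begin{prop}\label{prop:many}
After $\kappa^+$ Cohen reals are added to $L$, we have $2^{\aleph_0}=\kappa^+$ and disjunction is not eliminable at $\kappa$.
\end{prop}

\begin{proof}
Force with finite partial functions from $\kappa^+\times\omega_1$ to $\omega$, and let $g$ be the generic function. The value of $2^{\aleph_0}$ is standard. For any $f:\kappa^+\times\omega_1\to\omega$, let $\A_f=(\kappa,<,R)$, where $R(\gamma,\xi)$ holds iff $\xi<\omega_1$ and $f(\gamma,\xi)\neq0$. Let $\chi$ be a $\Pi^1_1$ sentence which says, on these structures, that there is no injective sequence $(\gamma_n)_{n<\omega}$ such that for every $\xi$ only finitely many $n$ satisfy $R(\gamma_n,\xi)$.

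We have $\A_g\models\chi$. Indeed, an injective sequence $(\gamma_n)$ lies in $L[g{\restriction}J]$ for some countable $J\in L$. Take $\xi<\omega_1$ that is not the second coordinate of any pair in $J$. By genericity, $g(\gamma_n,\xi)\neq0$ for infinitely many $n$.

Suppose $\psi$ has the form~(\ref{eq:nf}) and is equivalent to $\chi$ at size $\kappa$. Some condition $p\subseteq g$ forces, for suitable names, that $\dot\E$ is an expansion of $\A_{\dot g}$ satisfying $\forall\bar x\,\vartheta$, and that $\dot\rho$ is an ordinal-valued function on $\kappa$ that increases along $\prec$. For each place of $\dot\E$ and each argument of $\dot\rho$, choose in $L$ a maximal antichain below $p$ that decides the value. List these countable antichains as $Y_\zeta$ for $\zeta<\kappa$.

If a total function $f$ extends a member of each $Y_\zeta$, then $\A_f\models\psi$. To see this, take the values decided by those members. Any finitely many of the members, together with any finite part of $f$, form a condition below $p$. Hence the values define an expansion of $\A_f$ that satisfies each instance of $\vartheta$, and an ordinal-valued function that increases along $\prec$.

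Let $J_\zeta$ be the union of the domains of the members of $Y_\zeta$, a countable set. In $L$, choose distinct $\gamma_n<\kappa$ such that $\{\gamma_n\}\times\omega_1$ misses $J_\zeta$ for all $\zeta<\aleph_n$. Choose also $\gamma^*\in[\kappa,\kappa^+)$ such that $\{\gamma^*\}\times\omega_1$ misses every $J_\zeta$. Define $f$ by
\[
f(\gamma_n,\xi)=0\ \text{ if }n\geq g(\gamma^*,\xi),\qquad f=g\ \text{ elsewhere}.
\]
Then $\A_f\not\models\chi$. To reach a contradiction, we show by density that $f$ extends a member of each $Y_\zeta$.

Fix $m$ such that $J_\zeta$ contains no pair $(\gamma_n,\xi)$ with $n\geq m$, and let $q\supseteq p$ be a condition. Extend $q$ so that its domain contains $(\gamma^*,\xi)$ whenever it contains some $(\gamma_n,\xi)$, and contains $(\gamma_n,\xi)$ for all $n<m$ whenever it contains $(\gamma^*,\xi)$. Then $q$ determines the restriction $q'$ of $f$ to $\mathrm{dom}(q)$, and $q'\supseteq p$. Take $y\in Y_\zeta$ compatible with $q'$. Extend $q$ by the values of $y$ outside $\mathrm{dom}(q)$. For each pair $(\gamma_n,\xi)$ added in this way, we have $n<m$ and the pair $(\gamma^*,\xi)$ is still free, so we give the latter the value $m$. The resulting condition forces $y\subseteq f$.
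\end{proof}

Next we build a model with the same continuum in which a translation does exist. The previous proof shows the obstacle. A normal program can check that a filter meets $\kappa$ many antichains, but it cannot tell that filter from a generic one. We therefore construct the forcing in $\kappa^+$ steps, and at each step we promise to keep only $\kappa$ many antichains maximal. Whenever these promises allow a counterexample to a $\Pi^1_1$ sentence to be added, we add it. If they do not, the promises themselves will certify that the sentence is true.

We work in $L$. A {\em system} is a pair $(B,\D)$, where $B$ is a nontrivial Boolean algebra of size at most $\kappa$ with the countable chain condition (ccc), and $\D$ is a family of at most $\kappa$ maximal antichains of $B$. A system $(B',\D')$ {\em extends} it if $B$ is a subalgebra of $B'$ and $\D\subseteq\D'$. Maximal antichains outside $\D$ need not stay maximal in $B'$.

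A {\em structure name} $\dot\A$ in $B$ assigns to each place a maximal antichain of $B$ whose members are labelled with values. An ultrafilter $U$ that meets all these antichains determines a structure $\dot\A^U$ with domain $\kappa$. The name is {\em over} $(B,\D)$ if its antichains belong to $\D$.

For each $\Pi^1_1$ sentence $\chi$, fix a Skolem form $\exists\sigma\forall\bar x\,\vartheta$ of $\neg\chi$ with $\vartheta$ quantifier-free. A {\em task} over a system $(B,\D)$ is a triple $(\chi,\dot\A,b)$, where $\dot\A$ is a structure name over the system for the vocabulary of $\chi$, and $b\in B$ is nonzero. A {\em solution} of the task consists of
\begin{itemize}
\item a system $(B',\D')$ that extends $(B,\D)$,
\item a structure name $\dot\E$ over $(B',\D')$ that expands $\dot\A$ to the symbols in $\sigma$, and
\item a nonzero $b'\leq b$ in $B'$,
\end{itemize}
such that $b'\wedge a_1\wedge\cdots\wedge a_k=0$ whenever $a_1,\dots,a_k$ belong to the antichains of some places of $\dot\E$ and their labels make an instance of $\vartheta$ false. Here $k$ can be bounded in terms of $\vartheta$. These equations persist in all further extensions.

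We use GCH and Jensen's principle $\square_\kappa$, both of which hold in $L$~\cite{Jen72}. As $\kappa$ is singular, $\square_\kappa$ provides closed unbounded sets $C_\alpha\subseteq\alpha$ of size less than $\kappa$, for all limit $\alpha<\kappa^+$, such that $C_\beta=C_\alpha\cap\beta$ whenever $\beta$ is a limit point of $C_\alpha$. For other $\alpha$, put $C_\alpha=\emptyset$. All our algebras will have their elements in $\kappa^+$. Since $(\kappa^+)^\kappa=\kappa^+$, there is a list $(t_\beta)_{\beta<\kappa^+}$ in which every triple that could be a task over such an algebra occurs cofinally often.

We define an increasing sequence of pairs $(B_\alpha,\D_\alpha)$ for $\alpha<\kappa^+$. Each stage begins with one of the following three steps.

\begin{enumerate}
\item Let $B_0$ be the free algebra on generators $u_{\xi,n}$ for $\xi<\kappa$ and $n<\omega$. For all $\xi\neq\eta$, put into $\D_0$ the maximal antichain whose $n$th member says that the sequences $u_\xi$ and $u_\eta$ first differ at $n$.
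\item Let $\alpha=\beta+1$ and $t_\beta=(\chi,\dot\A,b)$. Suppose that $\dot\A$ is a structure name in $B_\beta$ and that $b\in B_\beta$ is nonzero. Add the antichains of $\dot\A$ to $\D_\beta$, and call the resulting system $s_\beta$. If the task $t_\beta$ over $s_\beta$ has a solution, pass to the system of one solution. If it has none, pass to $s_\beta$. If the supposition fails, change nothing.
\item If $\alpha$ is a limit, take the unions of the earlier algebras and of the earlier families.
\end{enumerate}

Each stage then ends as follows. Fix a surjection $e_\alpha:\kappa\to B_\alpha$ and put
\[
T_{\alpha,n}=\bigcup\{e_\beta[\aleph_n]:\beta\in C_\alpha\cup\{\alpha\}\}\qquad(n<\omega).
\]
A maximal antichain {\em decides} a set $Z\subseteq B_\alpha$ if each of its members is either below some element of $Z$ or disjoint from all of them. Such antichains exist, since the elements of these two kinds are dense. For every $n$ and every countable $Z\subseteq T_{\alpha,n}$, add to $\D_\alpha$ a maximal antichain of $B_\alpha$ that decides $Z$. As $|T_{\alpha,n}|<\kappa$ and $\kappa$ is a strong limit, at most $\kappa$ antichains are added.

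Finally, let $B^*=B_{\kappa^+}$ be the union of all $B_\alpha$. An antichain that is maximal in each algebra of a chain is maximal in their union. So every member of $\D_\alpha$ is maximal in every later algebra, including $B^*$. The next lemma shows that the limit stages do produce systems.

\begin{lem}\label{lem:ccc}
For every $\delta\leq\kappa^+$, the algebra $B_\delta$ is ccc.
\end{lem}

\begin{proof}
Let $\delta$ be the least failure, which must be a limit, and let $X\subseteq B_\delta$ be an antichain of size $\aleph_1$. As $X\cap B_\alpha$ is countable for all $\alpha<\delta$, we have $\cf(\delta)=\omega_1$. By shrinking $X$, we may assume that $X\subseteq\bigcup_{\beta\in C_\delta}e_\beta[\aleph_n]$ for a fixed $n$. Take a continuous increasing sequence $(\delta_i)_{i<\omega_1}$ in $C_\delta$ that is cofinal in $\delta$, and put $X_i=X\cap B_{\delta_i}$.

The sets $X_i$ form a continuous chain of countable sets. So for a closed unbounded set of limit ordinals $i$,
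\[
X_i\subseteq\bigcup\{e_\beta[\aleph_n]:\beta\in C_\delta\cap\delta_i\}\subseteq T_{\delta_i,n},
\]
where the second inclusion holds because $C_{\delta_i}=C_\delta\cap\delta_i$. For each such $i$, pick $x_i\in X\setminus X_i$. Some antichain in $\D_{\delta_i}$ decides $X_i$. It is maximal in $B_\delta$, so it has a member $y_i$ that meets $x_i$. Since $x_i$ is disjoint from all elements of $X_i$, the element $y_i$ is not below any of them. Hence $y_i$ is disjoint from all of them.

Each $y_i$ lies in $B_{\delta_j}$ for some $j<i$. By Fodor's lemma, there are $\alpha<\delta$, $m<\omega$ and an uncountable set $S$ such that $y_i\in e_\alpha[\aleph_m]$ for all $i\in S$. Shrink $S$ so that $x_i\in X_j$ whenever $i<j$ in $S$. Then
\begin{equation}\label{eq:xy}
x_i\wedge y_i\neq0\quad\text{and}\quad x_i\wedge y_j=0\qquad\text{for all }i<j\text{ in }S .
\end{equation}
Suppose that for every $i\in S$ some nonzero $z_i\leq y_i$ in $B_\alpha$ is disjoint from all later $y_j$. Then the $z_i$ form an uncountable antichain of $B_\alpha$, which is impossible. So there is $i\in S$ such that every nonzero element of $B_\alpha$ below $y_i$ meets some $y_j$ with $i<j\in S$. As $B_\alpha$ is ccc, a countable set $Z$ of these $y_j$ already has this property.

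Since $Z\subseteq T_{\alpha,m}$, some antichain in $\D_\alpha$ decides $Z$. It is maximal in $B_\delta$, so it has a member $y$ that meets $x_i\wedge y_i$. Now $y\wedge y_i$ is a nonzero element of $B_\alpha$ below $y_i$, so $y$ meets an element of $Z$. Thus $y\leq y_j$ for some $y_j\in Z$. By~(\ref{eq:xy}), $y$ is disjoint from $x_i$, a contradiction.
\end{proof}

With this lemma, we can prove the main result of the section.

\begin{thm}\label{thm:forcing}
Let $G\subseteq B^*$ be generic over $L$. In $L[G]$, we have $2^{\aleph_0}=\aleph_{\omega+1}$ and $\DLP\simeq_{\aleph_\omega}\NLP$.
\end{thm}

\begin{proof}
By Lemma~\ref{lem:ccc}, cardinals are preserved. The antichains in $\D_0$ yield $\kappa$ distinct reals, so $2^{\aleph_0}\geq\kappa^+$ by K\"onig's theorem. Equality holds because $B^*$ is ccc and has size at most $\kappa^+$, and $(\kappa^+)^{\aleph_0}=\kappa^+$ in $L$.

Fix a $\Pi^1_1$ sentence $\chi$. In $L[G]$, call a structure $\A$ with domain $\kappa$ {\em certified} if there are
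\begin{itemize}
\item[(a)] in $L$, a system $(B,\D)$ and a task $(\chi,\dot\A,b)$ over it that has no solution in $L$, and
\item[(b)] in $L[G]$, an ultrafilter $U$ of $B$ that contains $b$, meets every member of $\D$, and satisfies $\dot\A^U=\A$.
\end{itemize}
The system need not occur in our construction, and $U$ need not be generic.

\medskip
\noindent{\em Claim} 1. Every model of $\chi$ with domain $\kappa$ is certified.
\smallskip

Write the model as $\dot\A^G$ for a structure name $\dot\A\in L$ in $B^*$, and let $b\in G$ force that it satisfies $\chi$. The name involves at most $\kappa$ elements of $B^*$. So there is $\beta$ such that $B_\beta$ contains these elements and $b$, and $t_\beta=(\chi,\dot\A,b)$. Suppose this task over $s_\beta$ had a solution. Then stage $\beta+1$ adopted one, say with $\dot\E$ and $b'$. The antichains of $\dot\E$ are maximal in $B^*$, so $b'$ forces that $\dot\E$ evaluates to a model of $\forall\bar x\,\vartheta$. Thus $b'$ forces $\neg\chi$, although $b'\leq b$. Hence the task has no solution, and $s_\beta$ and $U=G\cap B_\beta$ satisfy (a) and (b).

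\medskip
\noindent{\em Claim} 2. Every certified structure satisfies $\chi$.
\smallskip

Suppose that (a) and (b) hold but $\A\not\models\chi$. Then there are $B^*$-names $\dot U,\dot{\mathbb F}$ and a condition $q\in G$ forcing the following: $\dot U$ is an ultrafilter of $B$ that contains $b$ and meets every member of $\D$, and $\dot{\mathbb F}$ is an expansion of $\dot\A^{\dot U}$ that satisfies $\forall\bar x\,\vartheta$. From these names we build a solution in $L$.

Let $Q$ be the completion of $B^*$ below $q$, and write $\|\cdot\|$ for Boolean values in $Q$. The map $h(x)=\|x\in\dot U\|$ is a homomorphism from $B$ to $Q$ with $h(b)=1$ and $\bigvee h[Y]=1$ for all $Y\in\D$. Embed $B$ in the direct product of Boolean algebras $B\times Q$ by $x\mapsto(x,h(x))$. This product is ccc, since an uncountable antichain in it would give one in one of the two coordinates. Each $Y\in\D$ stays maximal in it. Indeed, if $(u,v)$ is nonzero, then either $u$ meets some $y\in Y$ or $v$ meets $h(y)$ for some $y\in Y$.

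To each place $t$ of a symbol in $\sigma$, assign the maximal antichain consisting of $(1,0)$, with an arbitrary label, and of the nonzero elements
\[
\bigl(0,\ \|t\text{ has value }v\text{ in }\dot{\mathbb F}\|\bigr),
\]
each with its label $v$. This expands $\dot\A$ to a structure name $\dot\E$. Put $b'=(0,1)$, which is below the image $(b,1)$ of $b$. For every place $t$ of $\dot\E$ and every member $a$ of its antichain, $b'\wedge a$ has the form $(0,w)$, where $w$ is at most the Boolean value that $t$ has the label of $a$ as its value in $\dot{\mathbb F}$. Since $q$ forces $\dot{\mathbb F}\models\forall\bar x\,\vartheta$, the equations required of a solution hold.

Let $B'$ be the subalgebra generated by the image of $B$ and the new antichains, and let $\D'$ consist of $\D$ and these antichains. Then $B'$ is ccc and has size at most $\kappa$, so we have a solution in $L$. This contradicts~(a).

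\medskip
\noindent{\em Claim} 3. In $L[G]$, being certified is expressible by a $\Sigma_1$ formula whose only parameter is $\kappa$.
\smallskip

First work in $L$. Up to isomorphism, a system with a task for $\chi$ can be coded by finitely many relations on $\kappa$. Add to them the order of $\kappa$ and a relation $K$ as in~(\ref{eq:cat}) with $\delta=\kappa$, so that $(\kappa,<,K)$ is a catalogue. Over the resulting structure, both of the following statements are in $\ESO$:
\begin{itemize}
\item[(i)] the relations code a system and a task over it;
\item[(ii)] the coded task has a solution.
\end{itemize}
For (ii), guess an algebra on a subset of $\kappa$, an embedding of $B$ into it, the name $\dot\E$ and the element $b'$. The axioms of Boolean algebras, the maximality of the listed antichains and the equations of a solution are first-order. It remains, in both (i) and (ii), to express the ccc. As $\cf(\kappa)=\omega$, every uncountable subset of $\kappa$ has an uncountable bounded subset. So an algebra on a subset of $\kappa$ is ccc iff every row of $K$ that is an antichain is countable. This is witnessed by one binary function that injects each such row into $\omega$.

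Statement (i) is therefore $\Sigma_1$. By Lemma~\ref{lem:tree}, applied in $L$, so is the negation of (ii). Condition~(\ref{eq:cat}) is also $\Sigma_1$. Hence the codes of the objects in (a) are defined in $L$ by a $\Sigma_1$ formula with parameter $\kappa$. A $\Sigma_1$ formula holds in $L$ iff it holds in some $L_\gamma$, so these codes have a $\Sigma_1$ definition from $\kappa$ in $L[G]$ too. Condition (b) adds only an existential quantifier and bounded quantifiers. This proves the claim.

\medskip
Let $\theta(\A)$ say that the domain of $\A$ is an ordinal $\delta$, that $\nu_1(\delta)$ holds, and that $\A$ satisfies the formula of Claim 3 with $\delta$ in place of $\kappa$. This is a $\Sigma_1$ formula without parameters. The only ordinal of cardinality $\kappa$ that satisfies $\nu_1$ is $\kappa$ itself. By Claims 1 and 2, the sentence of $\WESO$ that Lemma~\ref{lem:sigma} gives for $\theta$ is equivalent to $\chi$ over structures of size $\kappa$. Thus $\Pi^1_1\leq_\kappa\WESO$ in $L[G]$.
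\end{proof}

\begin{rem}
In $L[G]$ there is no catalogue of size $\aleph_\omega$. So the strong limit hypothesis cannot be dropped from the first part of Theorem~\ref{thm:char}.
\end{rem}

Both $L$ and $L[c]$ satisfy GCH. From Corollary~\ref{cor:L}, Propositions~\ref{prop:one} and~\ref{prop:many}, and Theorem~\ref{thm:forcing}, we therefore obtain:

\begin{cor}
If ZFC is consistent, then the statement $\DLP\simeq_{\aleph_\omega}\NLP$ is independent of $\mathrm{ZFC}+\mathrm{GCH}$, and also of $\mathrm{ZFC}+(2^{\aleph_0}=\aleph_{\omega+1})$.
\end{cor}

\section{Related Works and Conclusion}

The closest work is the translation of Zhang and Zhang~\cite{ZZ13,ZZ14}, which follows results of Eiter and Gottlob over Herbrand structures~\cite{EG97}. These concern quantifier-free bodies. In~\cite{ZZ14} it is also noted that such programs do not capture $\Sigma^1_2$ over infinite structures. Our lower bounds allow the target program to use transfinite induction, and they treat each cardinality separately.

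Several of our tools are classical. The tree analysis of $\Pi^1_1$ in countable cofinality comes from~\cite{Kle55,CM70}, and Theorem~\ref{thm:ctble} is a direct application of it. The different behaviour of well-foundedness in uncountable cofinality, on which Theorem~\ref{thm:cof} rests, is familiar from infinitary logic and generalized descriptive set theory~\cite{BK71,MV93}. Chang and Moschovakis work over $V_\kappa$, where all bounded sets are given with the structure. A logic program has to generate them from a bare domain, and this is the source of Theorems~\ref{thm:two} and~\ref{thm:char} and of the independence under GCH. The construction for Theorem~\ref{thm:forcing} takes from model-theoretic forcing~\cite{BR70} the idea of realizing an existential statement unless it is already excluded. Its use of $\square_\kappa$ to control antichains at limit stages is in the spirit of~\cite{Jen72}. We know of no earlier reduction of $\Pi^1_1$ to $\WESO$ at an uncountable cardinal below the continuum.

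In summary, once universal quantifiers enter rule bodies, the elimination of disjunction survives at $\aleph_0$, and consistently at no other infinite size. It can hold at uncountable cardinals, but only at countably many, all of cofinality $\omega$. We have not characterized in ZFC the cardinals at which it holds among those that are not strong limits. We also do not know whether it can hold at $\aleph_\omega$ when $2^{\aleph_0}>\aleph_{\omega+1}$.

\begin{thebibliography}{99}

\bibitem{ALZZ12} V.~Asuncion, F.~Lin, Y.~Zhang, and Y.~Zhou. Ordered completion for first-order logic programs on finite structures. {\em Artificial Intelligence}, 177--179, 2012.

\bibitem{Bar72} J.~Barwise. Absolute logics and $L_{\infty\omega}$. {\em Annals of Mathematical Logic}, 4, 1972.

\bibitem{BK71} J.~Barwise and K.~Kunen. Hanf numbers for fragments of $L_{\infty\omega}$. {\em Israel Journal of Mathematics}, 10, 1971.

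\bibitem{BR70} J.~Barwise and A.~Robinson. Completing theories by forcing. {\em Annals of Mathematical Logic}, 2, 1970.

\bibitem{CM70} C.~C. Chang and Y.~N. Moschovakis. The Suslin--Kleene theorem for $V_\kappa$ with cofinality$(\kappa)=\omega$. {\em Pacific Journal of Mathematics}, 35, 1970.

\bibitem{DT08} M.~Denecker and E.~Ternovska. A logic of nonmonotone inductive definitions. {\em ACM Transactions on Computational Logic}, 9(2), 2008.

\bibitem{EG95} T.~Eiter and G.~Gottlob. On the computational cost of disjunctive logic programming: Propositional case. {\em Annals of Mathematics and Artificial Intelligence}, 15, 1995.

\bibitem{EG97} T.~Eiter and G.~Gottlob. Expressiveness of stable model semantics for disjunctive logic programs with functions. {\em Journal of Logic Programming}, 33(2), 1997.

\bibitem{EGM97} T.~Eiter, G.~Gottlob, and H.~Mannila. Disjunctive Datalog. {\em ACM Transactions on Database Systems}, 22(3), 1997.

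\bibitem{Fag74} R.~Fagin. Generalized first-order spectra and polynomial-time recognizable sets. In {\em Complexity of Computation}, SIAM--AMS Proceedings 7, 1974.

\bibitem{FLL11} P.~Ferraris, J.~Lee, and V.~Lifschitz. Stable models and circumscription. {\em Artificial Intelligence}, 175(1), 2011.

\bibitem{HL22} Z.~Hansen and Y.~Lierler. Semantics for conditional literals via the SM operator. In {\em Proceedings of LPNMR}, 2022.

\bibitem{Jech03} T.~Jech. {\em Set Theory}. Third edition, Springer, 2003.

\bibitem{Jen72} R.~B. Jensen. The fine structure of the constructible hierarchy. {\em Annals of Mathematical Logic}, 4, 1972.

\bibitem{Kle55} S.~C. Kleene. On the forms of the predicates in the theory of constructive ordinals (second paper). {\em American Journal of Mathematics}, 77, 1955.

\bibitem{MV93} A.~Mekler and J.~V\"a\"an\"anen. Trees and $\Pi^1_1$-subsets of ${}^{\omega_1}\omega_1$. {\em Journal of Symbolic Logic}, 58(3), 1993.

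\bibitem{Sto77} L.~J. Stockmeyer. The polynomial-time hierarchy. {\em Theoretical Computer Science}, 3, 1977.

\bibitem{Vaa85} J.~V\"a\"an\"anen. Set-theoretic definability of logics. In {\em Model-Theoretic Logics}, Springer, 1985.

\bibitem{ZZ13} H.~Zhang and Y.~Zhang. Disjunctive logic programs versus normal logic programs. arXiv:1304.0620, 2013.

\bibitem{ZZ14} H.~Zhang and Y.~Zhang. Expressiveness of logic programs under general stable model semantics. arXiv:1412.0773, 2014.

\end{thebibliography}

\end{document}
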